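# Edgeworth expansions and exact convergence rates of maximum likelihood estimator for Ewens–Pitman partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops the higher-order asymptotics of the maximum likelihood estimator (MLE) for the Ewens–Pitman partition with $0<\alpha<1$ and $\theta>-\alpha$. We prove that, given the number of blocks, the MLE of $\alpha$ has an Edgeworth expansion of every order. From it we obtain the exact rate in the mixed normal limit theorem of Koriyama, Matsuda and Komaki, which has a phase transition at $\theta=-\alpha/2$. For $\theta\ge0$, we show that their confidence interval asymptotically undercovers by an explicit multiple of $n^{-\alpha}\log^2n$, and we construct more accurate confidence sets. We also prove that the MLE of $\theta$ converges almost surely, and we find its limit law around its random limit.

## 1 Introduction

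Fix $0<\alpha<1$ and $\theta>-\alpha$. The Ewens–Pitman partition is a consistent sequence of random partitions of $\{1,\dots,n\}$, $n\ge1$, under which a partition with $k$ blocks of sizes $n_1,\dots,n_k$ has probability
$$
\frac{\prod_{i=1}^{k-1}(\theta+i\alpha)}{\prod_{i=1}^{n-1}(\theta+i)}\prod_{j=1}^k\prod_{i=1}^{n_j-1}(i-\alpha).\tag{1.1}
$$
The number of blocks $K_n$ satisfies $K_n/n^\alpha\to\mathsf M$ a.s., where $\mathsf M>0$ is random. The proportion of blocks of size $j$ tends to the Sibuya probability $p_\alpha(j)=\alpha\prod_{i=1}^{j-1}(i-\alpha)/j!$.

Let $I_\alpha$ be the Fisher information of $p_\alpha$, let $\psi$ be the digamma function, and put
$$
f_\alpha(z)=\psi(1+z)-\alpha\psi(1+\alpha z),\qquad \Theta=\alpha f_\alpha^{-1}(\log\mathsf M).
$$
Koriyama, Matsuda and Komaki [12, Theorem 3.5] proved that the MLE satisfies
$$
n^{\alpha/2}(\hat\alpha_n-\alpha)\to \frac{N}{\sqrt{I_\alpha\mathsf M}}\quad(\mathcal F_\infty\text{-stable}),\qquad \hat\theta_n\to\Theta\quad(\text{in probability}).\tag{1.2}
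$$
Here $\mathcal F_\infty$ is generated by the whole sequence of partitions, and $N\sim N(0,1)$ is independent of $\mathcal F_\infty$. Consequently, both versions of the normalized error,
$$
T_n=\sqrt{K_nI_\alpha}\,(\hat\alpha_n-\alpha)\qquad\text{and}\qquad T_n=\sqrt{K_nI_{\hat\alpha_n}}\,(\hat\alpha_n-\alpha),\tag{1.3}
$$
are asymptotically standard normal. This yields a confidence interval for $\alpha$. To understand its coverage, [12, Section 6.1] asks for the rate of the Kolmogorov distance $\mathrm d_{\mathsf{Kol}}(T_n,N)$ and conjectures that it is polynomial.

### 1.1 Contribution

We replace the first limit in (1.2) by a full asymptotic expansion. Let $\Phi$ and $\varphi$ be the standard normal CDF and density. For every $r\ge0$, we show that
$$
\Pr(T_n\le t\mid K_n=k)=\Phi(t)+\varphi(t)\sum_{j=1}^r\frac{P_{j,n,k}(t)}{k^{j/2}}+O\Big(\Big(\frac{\log k}{\sqrt k}\Big)^{r+1}\Big),
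$$
with polynomials $P_{j,n,k}$ that do not depend on $\theta$ (Theorem 3.1). The expansion is uniform in $t$, and in $k$ from a constant up to any multiple of $n^\alpha$. This range allows us to average over $K_n$, which gives (Theorem 3.3)
$$
\mathrm d_{\mathsf{Kol}}(T_n,N)\asymp\begin{cases}n^{-\alpha/2}\log n,&\theta>-\alpha/2,\\ n^{-\alpha/2}\log n\,\log\log n,&\theta=-\alpha/2,\\ n^{-(\alpha+\theta)},&\theta<-\alpha/2.\end{cases}
$$
We find the exact constant in the first two cases. The same three orders hold for the mixed normal limit in (1.2).

For a two-sided interval the first correction cancels, so a Berry–Esseen bound does not determine the coverage error. The second correction does, when $\theta\ge0$. The error is then asymptotic to a strictly negative constant times $n^{-\alpha}\log^2n$ (Theorem 3.4), and this term can be removed without knowing $\theta$ (Corollary 3.5).

Finally, we strengthen the second limit in (1.2). The convergence $\hat\theta_n\to\Theta$ is almost sure, and $n^{\alpha/2}(\hat\theta_n-\Theta)/\log n$ has a mixed normal limit driven by the same $N$ as $\hat\alpha_n$ (Theorem 3.6).

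### 1.2 Prior literature

The closest result is (1.2). Koriyama [11] extends the mixed normality of the quasi-MLE to mixtures of (1.1) over $\theta$. For samples from a misspecified population, Favaro and Naulet [7] bound the error of the estimator of $\alpha$, Balocchi, Favaro and Naulet [3] identify the limit of $(\hat\alpha_n,\hat\theta_n)$, and Franssen and van der Vaart [10] prove asymptotic normality. Ascolani, Beraha and Favaro [2] classify the behavior of the MLE beyond infinite exchangeability. These are first-order results. Finer results are known for $K_n$ itself: Dolera and Favaro [6] give a Berry–Esseen bound for $K_n/n^\alpha$, and Bercu and Favaro [4] and Wang [18] describe its fluctuations around $\mathsf M$.

Our proof draws on several existing ideas.

- Writing the block sizes as i.i.d. variables conditioned on their sum is Kolchin's representation [17, Chapter 1]. Maller and Shemehsavar [13] use related Fourier methods for the frequency spectrum.
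- Lemma A.1 combines singularity analysis [9] with an analytic treatment of local large deviations in the spirit of Melbourne and Terhesiu [14]. The factorization (A.2) is of mod-$\phi$ type [8].
- Edgeworth expansions under a weakened Cramér condition are studied by Angst and Poly [1]. Transferring an expansion from a score to an estimator is classical [16].
- The profile likelihood and the Jensen argument for the sign of our first constant come from [12]. A bound like the first one in (B.6) appears in [2, Lemma A.4].

### 1.3 Organization

Section 2 collects notation and known facts. Section 3 states the results, Section 4 explains the proof strategy, and Section 5 discusses what remains open. The proofs are in Appendices A–D.

## 2 Notation and preliminaries

When the likelihood (1.1) has a unique maximizer, $(\hat\alpha_n,\hat\theta_n)$ denotes it. Otherwise it is an arbitrary point of the parameter space, chosen as a function of the partition. Our results hold for every such choice and for both statistics in (1.3). Positive constants $c,C$ may depend on $\alpha$, $\theta$ and the orders of expansions and derivatives, but never on $n$, $k$ or $t$.

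### 2.1 The Mittag-Leffler distribution

Put $a=\theta/\alpha$ and $c_\theta=\Gamma(1+\theta)/\Gamma(1+a)$. Let $\mathsf S$ have Laplace transform $e^{-\lambda^\alpha}$, and let $\gamma(v)>0$ be the density of $\mathsf S^{-\alpha}$ at the point $e^v$. We use the following facts from [17, Section 3.3], recalled in [12, Section 2.1]. On $\mathcal F_\infty$, the law with parameter $(\alpha,\theta)$ has density $c_\theta\mathsf M^a$ with respect to the law with parameter $(\alpha,0)$. The density of $\log\mathsf M$ is $c_\theta e^{(1+a)v}\gamma(v)$, and
$$
\int_{\mathbb R}e^{\nu v}\gamma(v)\,dv=\frac{\Gamma(\nu)}{\Gamma(1+\alpha(\nu-1))}\qquad(\nu>0).\tag{2.1}
$$
By [12, Lemma 3.2], $f_\alpha:(-1,\infty)\to\mathbb R$ is a bijection with $f_\alpha'>0>f_\alpha''$. Hence
$$
Z(v):=1+f_\alpha^{-1}(v)
$$
is positive, increasing and strictly convex, and $Z(\log\mathsf M)=1+\Theta/\alpha$.

### 2.2 Conditioning on the number of blocks

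Let $X_1,X_2,\dots$ be i.i.d. with law $p_\alpha$, and let $Y_k=X_1+\dots+X_k$. List the blocks in uniformly random order. By (1.1), the probability that there are $k$ blocks with ordered sizes $n_1,\dots,n_k$ is
$$
\frac{c_\theta\,\Gamma(k+a)\,n!}{\alpha\,\Gamma(n+\theta)\,k!}\prod_{j=1}^kp_\alpha(n_j).\tag{2.2}
$$
Thus, given $K_n=k$, the sizes are distributed as $(X_1,\dots,X_k)$ given $Y_k=n$. We write $\Pr_k$ and $\mathbb E_k$ for this conditional law, which is free of $\theta$.

For $2\le k\le n$, define
$$
m=\frac k{n^\alpha},\qquad \omega=1+\max(0,-\log m),\qquad L=\frac{\log n}{\omega}.
$$
Since $\alpha\log n\le\log k+\omega-1$ and $\omega\le1+\alpha\log n$, we have $c\le L\le C\log k$. We call $k$ *admissible* if $k_0\le k\le n^\alpha\log^2n$, where $k_0$ is a large constant depending only on $\alpha$.

Finally, for $x\in(0,1)$ set
$$
g_x(j)=\sum_{i=1}^{j-1}\frac1{i-x},\quad \mu(x)=\mathbb E\,g_x(X_1),\quad\sigma^2(x)=\operatorname{Var}g_x(X_1),\quad\Psi(x)=\frac1x-\mu(x).
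$$
The Sibuya score is $1/\alpha-g_\alpha$, so $\Psi(\alpha)=0$ and $\sigma^2(\alpha)=-\Psi'(\alpha)=I_\alpha$. Also $\Psi'\le-1$. The map $x\mapsto I_x$ is smooth; in fact $I_x=\pi/(x\sin\pi x)$ [11, Proposition 2.4].

## 3 Main result

### 3.1 Edgeworth expansion

For $1<k<n$, formula (C.2) below defines polynomials $P_{j,n,k}$ in terms of $\alpha$, $n$ and $k$. Their degrees are bounded in terms of $j$. They are even for odd $j$ and odd for even $j$. Put
$$
F_{r,n,k}(t)=\Phi(t)+\varphi(t)\sum_{j=1}^rk^{-j/2}P_{j,n,k}(t).
$$

**Theorem 3.1.** *Fix an integer $r\ge0$ and $A>0$. Uniformly over $n$ and admissible $k\le An^\alpha$, the coefficients of $P_{j,n,k}$ are $O(L^j)$, and*
$$
\sup_t\big|\Pr(T_n\le t\mid K_n=k)-F_{r,n,k}(t)\big|=O\big((L/\sqrt k)^{r+1}\big).
$$

**Corollary 3.2.** *For every $r\ge1$,*
$$
\sup_t\big|\Pr(T_n\le t)-\mathbb E[F_{r,n,K_n}(t);\,K_n\text{ admissible}]\big|=O\big((n^{-\alpha/2}\log n)^{r+1}+n^{-(\alpha+\theta)}\big).
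$$

No continuous approximation can avoid the term $n^{-(\alpha+\theta)}$. Indeed, $T_n$ is constant on $\{K_n=1\}$, and
$$
\Pr(K_n=1)=\prod_{i=1}^{n-1}\frac{i-\alpha}{i+\theta}\asymp n^{-(\alpha+\theta)}.\tag{3.1}
$$

### 3.2 Exact rate of convergence

Define
$$
R_n=\begin{cases}\dfrac1{\alpha\sqrt{I_\alpha}}\,\mathbb E\Big[\dfrac{\Theta-\theta+\alpha/2}{\sqrt{\mathsf M}}\Big]\dfrac{\log n}{n^{\alpha/2}},&\theta>-\alpha/2,\\[3mm] \dfrac{\Gamma(1-\alpha/2)}{\Gamma(1-\alpha)\sqrt{\pi I_\alpha}}\,\dfrac{\log n\,\log\log n}{n^{\alpha/2}},&\theta=-\alpha/2,\\[3mm] n^{-(\alpha+\theta)},&\theta<-\alpha/2.\end{cases}
$$

**Theorem 3.3.** *The expectation in the definition of $R_n$ is finite and strictly positive. Moreover:*

*(A) If $\theta\ge-\alpha/2$, then uniformly in $t$,*
$$
\Pr(T_n\le t)=\Phi(t)+R_n\varphi(t)+o(R_n).
$$
*In particular, $\mathrm d_{\mathsf{Kol}}(T_n,N)\sim R_n/\sqrt{2\pi}$.*

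*(B) For every $\theta>-\alpha$,*
$$
\mathrm d_{\mathsf{Kol}}(T_n,N)\asymp\mathrm d_{\mathsf{Kol}}\Big(n^{\alpha/2}(\hat\alpha_n-\alpha),\frac N{\sqrt{I_\alpha\mathsf M}}\Big)\asymp R_n.
$$

Thus the rate sought in [12] is a pure power of $n$ exactly when $\theta<-\alpha/2$. Taking $t=0$ in (A) gives $\Pr(\hat\alpha_n\le\alpha)-1/2\sim R_n$. The logarithms therefore come from a downward median bias of the MLE, and no other studentization can remove them.

### 3.3 Application to confidence sets

Fix $p\in(0,1)$ and put $\tau=\Phi^{-1}(1-p/2)$. The interval proposed in [12] is $\hat I_n=[\hat\alpha_n\pm\tau/\sqrt{K_nI_{\hat\alpha_n}}]$.

**Theorem 3.4.** *If $\theta\ge0$, then*
$$
\Pr(\alpha\in\hat I_n)=1-p-\frac{\tau\varphi(\tau)}{\alpha^2I_\alpha}\,\mathbb E\Big[\frac{(\Theta-\theta+\alpha)^2}{\mathsf M}\Big]\frac{\log^2n}{n^\alpha}\,(1+o(1)),
$$
*and the expectation is finite and strictly positive. If $\theta<0$, the coverage error is $O(n^{-(\alpha+\theta)})$.*

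Since the expansion is free of $\theta$, it can be inverted. Let $F^{(x)}_{r,n,k}$ be the function $F_{r,n,k}$ for the second statistic in (1.3), computed with $x$ in place of $\alpha$. Set
$$
\hat C_{n,r}=\Big\{x\in(0,1):\ \frac p2\le F^{(x)}_{r,n,K_n}\big(\sqrt{K_nI_{\hat\alpha_n}}(\hat\alpha_n-x)\big)\le1-\frac p2\Big\},
$$
with $\hat C_{n,r}=(0,1)$ if $K_n\in\{1,n\}$.

**Corollary 3.5.** *For every $r\ge1$,*
$$
\Pr(\alpha\in\hat C_{n,r})=1-p+O\big((n^{-\alpha/2}\log n)^{r+1}+n^{-(\alpha+\theta)}\big).
$$

Already $r=2$ gives a coverage error of smaller order than that of $\hat I_n$, for every $\theta\ge0$.

### 3.4 Maximum likelihood estimator of $\theta$

**Theorem 3.6.** *Almost surely, the MLE exists and is unique for all large $n$, and $(\hat\alpha_n,\hat\theta_n)\to(\alpha,\Theta)$. Furthermore,*
$$
\hat\theta_n-\Theta=-\frac{\alpha\log n}{f_\alpha'(\Theta/\alpha)}(\hat\alpha_n-\alpha)+O_p(n^{-\alpha/2}),\tag{3.2}
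$$
*and hence*
$$
n^{\alpha/2}\Big(\hat\alpha_n-\alpha,\ \frac{\hat\theta_n-\Theta}{\log n}\Big)\to\frac N{\sqrt{I_\alpha\mathsf M}}\Big(1,\ -\frac\alpha{f_\alpha'(\Theta/\alpha)}\Big)\quad(\mathcal F_\infty\text{-stable}).
$$

## 4 Proof highlights

Given $K_n=k$, the derivative of the profile log-likelihood at $x$ is $h(x)-G_x$, where $h$ is deterministic and
$$
G_x=\sum_{i=1}^kg_x(X_i).
$$
Outside an event of negligible probability, this derivative changes sign exactly once (Appendix B). Then $\hat\alpha_n\le x$ if and only if $G_x\ge h(x)$. It therefore suffices to expand the conditional law of one sum.

There are two difficulties. First, the condition $Y_k=n$ is a large deviation event when $k\ll n^\alpha$, and these values of $k$ decide the rate when $\theta\le-\alpha/2$. We show that conditioning multiplies the moment generating function of $G_x$ by $n^s$ and by an analytic factor that we control on a disc of radius $c/\log k$, uniformly in $n$.

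Second, $g_x(X_1)$ is discrete, so Cramér's condition fails. We replace it by an estimate based on high-order differences of $g_x$. These differences annihilate the linear phase introduced by the conditioning.

The phase transition appears on averaging. For $k\le n^\alpha$ we have $\Pr(K_n=k)\asymp n^{-(\alpha+\theta)}k^{\theta/\alpha}$. The first correction carries a factor $k^{-1/2}$, and $\sum_kk^{\theta/\alpha-1/2}$ converges exactly when $\theta<-\alpha/2$.

## 5 Discussion

For $\theta<-\alpha/2$ we determine the order of the Kolmogorov distance but not its constant. For $\theta<0$ we give only an upper bound on the coverage error. In both cases, partitions with a bounded number of blocks contribute at the order in question, including those for which the MLE does not exist.

We also keep $(\alpha,\theta)$ fixed. The scaled model of [2], in which $\theta$ grows like a power of $n$, would require a version of Theorem 3.1 for $k$ far above $n^\alpha$.

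## A Analysis of the conditional score

For admissible $k$, with $k_0$ large,
$$
m\le C\log^2k,\qquad n/k\ge k^c.\tag{A.1}
$$
Let $\delta_0=\alpha(1-\alpha)/4$ and $J=[\alpha-\delta_0,\alpha+\delta_0]$. For complex $x$ with $|x-\alpha|\le2\delta_0$ and small complex $s$, put $\beta=\alpha-s$, $\beta_0=\operatorname{Re}\beta$, and
$$
\chi(s,x)=\mathbb E\,e^{sg_x(X_1)},\qquad q(w)=\frac{\mathbb E[e^{sg_x(X_1)}w^{X_1}]}{\chi(s,x)},\qquad\rho(s,x)=\frac{n^{1+\beta}}{\alpha k}[w^n]\,q(w)^k.
$$
Here $[w^n]$ extracts a Taylor coefficient. These functions are analytic in $(s,x)$, because $g_x(j)=\log j+O(1)$. Write $\rho_l(x)=\partial_s^l\rho(0,x)$. Then $\rho_0=n^{1+\alpha}\Pr(Y_k=n)/(\alpha k)$ is positive and free of $x$, and
$$
\mathbb E_k\,e^{s(G_x-\log n)}=\chi(s,x)^k\,\frac{\rho(s,x)}{\rho_0}.\tag{A.2}
$$

We write $O^*(y)$ for a quantity bounded by $Cy\,e^{-cm}/\rho_0$. Powers of $1+m$ can be absorbed into $O^*$ by decreasing $c$. We never multiply two $O^*$ terms.

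### A.1 The factor due to conditioning

**Lemma A.1.** *There are $\epsilon,\delta>0$ such that the following hold for $2\le k\le n$.*

*(A) $|\rho(s,x)|\le Ce^{-cm}$ whenever $|s|\le\epsilon/\log k$ and $|x-\alpha|\le2\delta_0$.*

*(B) $|\partial_x^j\rho_l(x)|\le CL^le^{-cm}$ on $J$ for all $j,l\ge0$. If $m\le1$, then also*
$$
\rho_0=1/\Gamma(1-\alpha)+O(m^\delta),\qquad\rho_1(\alpha)=O(1+m^\delta\log k).
$$

*(C) If $n\to\infty$ and $\log m\to v\in\mathbb R$, then $\rho_l(\alpha)/\log^ln\to\gamma^{(l)}(v)$.*

*Proof.* **Step 1: the singularity of $q$.** We have $g_x(j)=\psi(j-x)-\psi(1-x)$. Stirling's series gives, uniformly in $(s,x)$,
$$
[w^j]q=\alpha\rho_\infty\,j^{-1-\beta}\Big(1+\frac{c_1(s,x)}j+O(j^{-2})\Big),\qquad\rho_\infty:=\frac{e^{-s\psi(1-x)}}{\Gamma(1-\alpha)\chi(s,x)},\tag{A.3}
$$
with $c_1$ bounded. The coefficients of $(1-w)^\beta$ and $(1-w)^{\beta+1}$ have expansions of the same kind, with leading terms $j^{-1-\beta}/\Gamma(-\beta)$ and $j^{-2-\beta}/\Gamma(-\beta-1)$. Subtracting bounded multiples of these two functions from $q$ leaves coefficients $O(j^{-3-\beta_0})$, hence a function with two bounded derivatives on the unit disc. Since $q(1)=1$, for $|w|<1$ we obtain
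$$
q(w)=1-A_0(1-w)^\beta+O(|1-w|),\quad|q'(w)|\le C|1-w|^{\beta_0-1},\quad|q''(w)|\le C|1-w|^{\beta_0-2},\tag{A.4}
$$
where $A_0=\alpha\rho_\infty\Gamma(1-\beta)/\beta=1+O(|s|)$. We keep $\alpha/2\le\beta_0\le(1+\alpha)/2$.

**Step 2: powers of $q$.** We claim that, for $|s|\le\epsilon/\log k$ and $0\le l\le k$,
$$
|q(w)|^l\le C\exp(-cl|1-w|^{\beta_0}).\tag{A.5}
$$
If $|1-w|\le k^{-2/\alpha}$, then $|1-w|^{\beta_0}\le1/k$ and $|q-1|\le C/k$, so the claim holds.

If $k^{-2/\alpha}<|1-w|\le\epsilon_1<1$, then $|\operatorname{Im}\beta\cdot\log|1-w||\le2\epsilon/\alpha$. Hence, for small $\epsilon$,
$$
|\arg(A_0(1-w)^\beta)|\le\alpha\pi/2+C\epsilon\le(1+\alpha)\pi/4.
$$
For a small fixed $\epsilon_1$, (A.4) now gives $|q|\le1-c|1-w|^{\beta_0}$.

On the compact set $\{|w|\le1,\ |1-w|\ge\epsilon_1\}$ we have $|q|\le1-c$ at $s=0$, because $p_\alpha(1),p_\alpha(2)>0$. By continuity this persists, with a smaller $c$, once $\epsilon$ is decreased. This proves (A.5).

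**Step 3: proof of (A).** Put $m_s=kn^{-\beta_0}$. Since $\log n\le C\omega\log k$, we have $|\log(m_s/m)|\le\omega/2$ for small $\epsilon$. Thus $m_s\ge cm$ if $m\ge1$, and $m_s\le C\sqrt m$ if $m\le1$.

On the circle $|w|=e^{-1/n}$ we have $|1-w|\asymp n^{-1}+|\arg w|$. For $U$ analytic on the unit disc and $b$ in a compact subset of $(0,1)$, it follows that
$$
|[w^n]U|\le\frac C{n^2}\oint|U''|\,|dw|,\qquad\oint|1-w|^{b-2}|dw|\le Cn^{1-b}.\tag{A.6}
$$
Put $y=k|1-w|^{\beta_0}$, so that $y\ge cm_s$ on the circle. By (A.4) and (A.5),
$$
|(q^k)''|=|kq''q^{k-1}+k(k-1)(q')^2q^{k-2}|\le Ck|1-w|^{\beta_0-2}(1+y)e^{-cy}.
$$
Then (A.6) gives $|[w^n]q^k|\le Ckn^{-1-\beta_0}e^{-cm_s}$, which proves (A).

**Step 4: proof of (B).** For $m\ge1$ we have $L=\log n\ge\log k$, so Cauchy's estimates and (A) suffice.

Let $m\le1$. By (A.4) and (A.5), $|q^{k-1}-1|\le C\min(1,y)$. Therefore
$$
|(q^k-kq)''|\le Ck|1-w|^{\beta_0-2}\min(1,y)\le Ck|1-w|^{\beta_0-2}y^{2\delta},
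$$
where we fix $\delta\in(0,1/2)$ with $(1+2\delta)(1+\alpha)<2$. Now (A.6) and (A.3) give
$$
\rho=\rho_\infty+O(m_s^{2\delta}+n^{-1})=\rho_\infty+O(m^\delta).
$$
The function $\rho_\infty$ is analytic on a fixed polydisc. Cauchy's estimates for $\rho-\rho_\infty$ thus give $|\partial_x^j\rho_l|\le C(1+m^\delta\log^lk)$ on $J$. This is at most $CL^l$, since $\log k\le\omega L$ and $m^\delta\omega^l\le C$.

**Step 5: proof of (C).** Take $x=\alpha$ and $s=z/\log n$ with real $|z|<\epsilon$. Then $m_s\to\lambda:=e^{v+z}$, and Cauchy's formula gives
$$
\rho(s,\alpha)=\frac1{2\pi\alpha m_s}\int_{-\pi n}^{\pi n}e^{1+\mathrm iu}\,q\big(e^{-(1+\mathrm iu)/n}\big)^k\,du\ \longrightarrow\ \frac1{2\pi\alpha\lambda}\int_{\mathbb R}e^{1+\mathrm iu-\lambda(1+\mathrm iu)^\alpha}du.
$$
Here (A.4) gives pointwise convergence, and (A.5) gives the dominating function $C\exp(-c|u|^{\alpha/2})$. By Laplace inversion, the limit is $(\alpha\lambda)^{-1}$ times the density of $\lambda^{1/\alpha}\mathsf S$ at $1$. That density equals $\alpha\lambda\gamma(\log\lambda)$, so the limit is $\gamma(v+z)$. By (A) and Vitali's theorem, the derivatives at $z=0$ also converge. $\square$

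We record four consequences.

- By (A), $1=O^*(1)$.
- By (A) at $s=0$, $\Pr(Y_l=j)\le Clj^{-1-\alpha}$ for all $l\ge2$ and $j\ge1$.
- By (B) and (C), $|\gamma^{(l)}(v)|\le C(1+\max(0,-v))^{-l}\exp(-ce^v)$.
- For each $A>0$,
$$
\inf\{\rho_0:\ 2\le k\le n,\ m\le A\}>0.\tag{A.7}
$$
Otherwise $\rho_0\to0$ along a sequence with $n\to\infty$ and $m$ convergent. This contradicts (B) if $m\to0$, and (C) if not.

### A.2 High frequencies

**Lemma A.2.** *Fix $B\ge1$. For admissible $k$, $x\in J$ and $\epsilon/(2\log k)\le|t|\le k^B$, we have $\mathbb E_ke^{\mathrm itG_x}=O^*(e^{-c\sqrt k})$.*

*Proof.* For real $u$, let $\xi(u)=\mathbb E\exp(\mathrm itg_x(X_1)+\mathrm iuX_1)$, and let $\vartheta_j=tg_x(j)+uj-\arg\xi(u)$. Writing $\|\cdot\|$ for the distance to $2\pi\mathbb Z$, we have
$$
1-|\xi(u)|=\sum_jp_\alpha(j)(1-\cos\vartheta_j)\ge c\sum_jj^{-2}\|\vartheta_j\|^2.
$$
Fix an integer $d\ge4B$. The $d$-th forward difference of $\vartheta_j$ does not involve $u$:
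$$
|\Delta^d\vartheta_j|=\frac{|t|\,(d-1)!}{\prod_{i=0}^{d-1}(j+i-x)}\asymp|t|j^{-d}.
$$
Take the least $j\ge1$ for which this is at most $1$. Then $j\le C(1+|t|)^{1/d}$ and $\|\Delta^d\vartheta_j\|\ge c\min(1,|t|)$. Since $\|\Delta^d\vartheta_j\|\le2^d\max_{0\le i\le d}\|\vartheta_{j+i}\|$, we obtain
$$
1-|\xi(u)|\ge c\min(1,t^2)(1+|t|)^{-2/d}\ge ck^{-1/2}.
$$

Let $b_l(j)=\mathbb E[\exp(\mathrm it\sum_{i\le l}g_x(X_i));\,Y_l=j]$. These are the Fourier coefficients of $\xi^l$. For $k/3\le l\le k$, therefore,
$$
|b_l(j)|\le\min\big(e^{-c\sqrt k},\,Ckj^{-1-\alpha}\big).
$$
Summing over $j$ gives $\sum_j|b_l(j)|\le Ce^{-c\sqrt k}$, with a smaller $c$.

Write $k=l+l'$ with $l,l'\ge k/3$. In each term of $b_k(n)=\sum_jb_l(j)b_{l'}(n-j)$, one argument is at least $n/2$. Hence $|b_k(n)|\le Ckn^{-1-\alpha}e^{-c\sqrt k}$. Divide by $\Pr(Y_k=n)=\alpha kn^{-1-\alpha}\rho_0$ and use (A.1). $\square$

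### A.3 Edgeworth expansion of the score

Define
$$
W_x=\frac{k\mu(x)+\log n-G_x}{\sigma(x)\sqrt k}.
$$
Let $E_0(y;x)=\Phi(y)$. For $i\ge1$, let $E_i(y;x)$ be the coefficient of $k^{-i/2}$ in the formal Edgeworth series for the CDF of the normalized sum of $k$ independent copies of $(\mu(x)-g_x(X_1))/\sigma(x)$ [15, Chapter VI]. It is $\varphi(y)$ times a polynomial whose coefficients are smooth in $x$, and $E_i(-y;x)=(-1)^{i+1}E_i(y;x)$. Put
$$
\mathcal E_r(\varepsilon,x,y)=\sum_{i+l\le r}\varepsilon^{i+l}\frac{\rho_l(x)}{l!\,\rho_0\,\sigma(x)^l}\,\partial_y^lE_i(y;x).\tag{A.8}
$$

**Lemma A.3.** *For every $r\ge0$, uniformly in admissible $k$, $x\in J$ and $y\in\mathbb R$,*
$$
\Pr\nolimits_k(W_x\le y)=\mathcal E_r(k^{-1/2},x,y)+O^*\big((\log k/\sqrt k)^{r+1}\big).
$$
*In particular, $\Pr_k(|W_x|>k^{1/12})=O^*(k^{-B})$ for every $B$.*

*Proof.* Put $s=-\mathrm it/(\sigma(x)\sqrt k)$. By (A.2),
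$$
\mathbb E_ke^{\mathrm itW_x}=\big(\chi(s,x)e^{-s\mu(x)}\big)^k\rho(s,x)/\rho_0.
$$
Suppose first that $|s|\le\epsilon/(2\log k)$. The function $\log\chi$ is analytic and bounded on a fixed disc, uniformly in $x$. The usual cumulant expansion therefore gives
$$
\big(\chi(s,x)e^{-s\mu(x)}\big)^k=\sum_{i\le r}k^{-i/2}\int e^{\mathrm ity}\,dE_i(y;x)+O\big(k^{-(r+1)/2}|t|e^{-ct^2}\big).
$$
Lemma A.1(A) gives
$$
\rho(s,x)=\sum_{l\le r}\rho_l(x)\frac{s^l}{l!}+O\big((|s|\log k)^{r+1}e^{-cm}\big).
$$
Multiply the two expansions, and recall that $\partial_y$ corresponds to multiplication by $-\mathrm it$. We find that $\mathbb E_ke^{\mathrm itW_x}$ differs from the Fourier–Stieltjes transform of $\mathcal E_r(k^{-1/2},x,\cdot)$ by
$$
O^*\big((\log k/\sqrt k)^{r+1}|t|e^{-ct^2}\big).
$$

If $|s|>\epsilon/(2\log k)$ and $|t|\le k^{r+1}$, both transforms are $O^*(e^{-c\sqrt k})$. This follows from Lemma A.2 for the first, and from the Gaussian factor for the second.

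Finally, $\partial_y\mathcal E_r=O^*(1)$. Esseen's smoothing inequality [15, Chapter V], with cutoff $k^{r+1}$, proves the expansion. The tail bound follows by taking $r$ large. $\square$

## B Analysis of the profile likelihood

Let $\ell_n(x,y)$ be the log-likelihood at the parameter $(x,y)$, and suppose $1<k<n$. By [5, Lemma 5.3], restated in [12, Lemma D.1], for each $x\in(0,1)$ the function
$$
\partial_y\ell_n(x,y)=\sum_{i=1}^{k-1}\frac1{y+ix}-\sum_{i=1}^{n-1}\frac1{y+i}\qquad(y>-x)
$$
has a unique zero $\hat y(x)$, at which its derivative is negative. It is thus positive before $\hat y(x)$ and negative after it, and $\hat y$ is smooth. Moreover,
$$
\frac d{dx}\ell_n(x,\hat y(x))=h(x)-G_x,\qquad h(x)=\sum_{i=1}^{k-1}\frac i{\hat y(x)+ix}.
$$
Define $\zeta(x)=1+\hat y(x)/x>0$ and $D(x)=k/x+\log n-h(x)$. Then
$$
h(x)-G_x=k\Psi(x)+\sigma(x)\sqrt k\,W_x-D(x).\tag{B.1}
$$
The equation for $\hat y$ gives $h=(k-1)/x-(\zeta-1)\sum_{i<n}(\hat y+i)^{-1}$. In other words,
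$$
D(x)=\zeta(x)\log n+Q_1(x,\zeta(x)),\tag{B.2}
$$
where
$$
Q_1(x,\zeta)=1/x+(\zeta-1)\{\psi(n-x+x\zeta)-\log n-\psi(1-x+x\zeta)\}.
$$

Next, $\zeta(x)$ is the zero of $V(x,\zeta):=x\,\partial_y\ell_n(x,x(\zeta-1))$. In terms of $\psi$,
$$
V(x,\zeta)=\log(k/n^x)-f_x(\zeta-1)+e(x,\zeta),\tag{B.3}
$$
where $e=\{\psi(k-1+\zeta)-\log k\}-x\{\psi(n-x+x\zeta)-\log n\}$. We have $e=O((1+\zeta)/k)$ and $\partial_\zeta e=O(1/k)$.

The identity $\psi(\zeta)=\psi(1+\zeta)-1/\zeta$ shows that, uniformly for $x\in J$ and $\zeta>0$,
$$
f_x(\zeta-1)=-1/\zeta+(1-x)\log(1+\zeta)+O(1).
$$
Hence $Z(v)=O(1/|v|)$ as $v\to-\infty$, and $Z(v)=O(e^{Cv})$ as $v\to\infty$. Also
$$
V(x,\zeta)=\log(k/n^x)+1/\zeta-(1-x)\log(1+\zeta)+O(1)\qquad(x\in J,\ 0<\zeta\le k).\tag{B.4}
$$

In the rest of this appendix, $k$ is admissible and $x_\pm=\alpha\pm k^{-1/3}$. The symbol $o(\cdot)$ refers to $k\to\infty$, uniformly in $n$. We call a quantity *tame* if it is bounded by $C(1+m)^C$. By (A.1), tame quantities are $O(\log^Ck)$.

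### B.1 Local estimates

**Lemma B.1.**

*(A) On $[x_-,x_+]$, we have $\omega\zeta(x)\ge c$. The quantities $\omega\zeta(x)$ and $D^{(j)}(x)/L^{j+1}$, $j\ge0$, are tame there.*

*(B) If $m\le1$, then $D(\alpha)=L+O(1+L/\omega)$.*

*(C) If $n\to\infty$ and $\log m\to v\in\mathbb R$, then $D(\alpha)/\log n\to Z(v)$ and $D'(\alpha)/\log^2n\to-Z'(v)$.*

*Proof.* **Proof of (A).** On $[x_-,x_+]$ we have $|x-\alpha|\log n\le\omega Lk^{-1/3}=o(\omega)$. With $\zeta=u/\omega$, (B.4) becomes
$$
V=\log m+\omega/u-(1-x)\log(1+u/\omega)+o(\omega)+O(1).
$$
Since $\log m\ge1-\omega$, this is positive when $u$ is a small constant. If $\omega$ exceeds a large constant, then $\log m=1-\omega$ and $V<0$ at $u=2$. Otherwise $V<0$ at $u=C(1+m)^C$. This proves both bounds on $\omega\zeta(x)$.

For the derivatives, write $V=\log(k/n^x)+1/\zeta+Q(x,\zeta)$, where
$$
Q=x\psi(1-x+x\zeta)-\psi(1+\zeta)+e.
$$
The functions $Q$ and $Q_1$ and each of their partial derivatives are bounded by $C(1+\zeta)^C$ on $J\times[0,\infty)$. In the variables $x=\alpha+z/L$ and $\zeta=u/\omega$,
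$$
V/\omega=(\log m)/\omega-z+1/u+Q/\omega.
$$
Along the zero curve $u=u(z)$, all partial derivatives of this function of positive order are therefore tame. Furthermore,
$$
f_x'(\zeta-1)=\sum_{i\ge1}\big\{(\zeta-1+i)^{-2}-(\zeta-1+i/x)^{-2}\big\}\ge\frac c{\zeta^2(1+\zeta)},
$$
as we see by keeping the first term. Because $\zeta(x)$ is tame, this dominates $\partial_\zeta e=O(1/k)$. Thus $|\partial_u(V/\omega)|\ge cu^{-2}(1+\zeta)^{-1}$, whose reciprocal is tame.

By repeated implicit differentiation, every derivative of $u(z)$ is tame. Since $D=Lu+Q_1$ by (B.2), and $d/dx=L\,d/dz$, the bounds on $D^{(j)}$ follow.

**Proof of (B).** Part (A) and (B.4) give $\zeta(\alpha)\le C/\omega$ and $1/\zeta(\alpha)=\omega+O(1)$. So $\zeta(\alpha)=1/\omega+O(\omega^{-2})$, and (B.2) applies.

**Proof of (C).** Part (A) and (B.3) give $\zeta(\alpha)\to Z(v)$. At this zero, $\partial_xV=-\log n+O(1)$ and $\partial_\zeta V\to-f_\alpha'(Z(v)-1)=-1/Z'(v)$. Hence $\zeta'(\alpha)/\log n\to-Z'(v)$. Apply (B.2) again. $\square$

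### B.2 Global control

Put $x_0=\alpha-\delta_0$. Let $\mathcal A$ be the event that $|W_x|\le k^{1/12}$ at each of the three points $x_0,x_-,x_+$. By Lemma A.3,
$$
\Pr\nolimits_k(\mathcal A^c)=O^*(k^{-B})\quad\text{for every }B.\tag{B.5}
$$

**Lemma B.2.** *On $\mathcal A$, the MLE exists, is unique, and satisfies $x_-<\hat\alpha_n<x_+$. Moreover, for $x\in[x_-,x_+]$,*
$$
\hat\alpha_n\le x\iff W_x\le\frac{D(x)-k\Psi(x)}{\sigma(x)\sqrt k}.
$$

*Proof.* We first show that
$$
\hat y(x)\le b_0:=C_0k/\log k\quad(0<x<1),\qquad\hat y(x)\le\sqrt k\quad(x_0\le x\le\alpha).\tag{B.6}
$$
For the first bound, (A.1) gives $\partial_y\ell_n(x,b_0)\le k/b_0-\log(n/k)<0$, provided $C_0$ and then $k_0$ are large. For the second,
$$
\log(k/n^x)=(1-x/\alpha)\log k+(x/\alpha)\log m\le\tfrac{1-\alpha}4\log k+C\log\log k,
$$
so (B.4) gives $V(x,\sqrt k)<0$.

By the equation for $\hat y$, we have $h(x)=H(x,\hat y(x))$, where
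$$
H(x,y)=\sum_{i=1}^{n-1}\frac1{y+i}+\sum_{i=2}^{k-1}\frac{i-1}{y+ix}.
$$
The function $H$ decreases in both variables, while $G_x$ increases in $x$. Use $\frac{i-1}{b+ix}=\frac1x-\frac{b+x}{x(b+ix)}$ and compare sums with integrals. For $x\in J$ and $1\le b\le k$, this gives
$$
H(x,b)-G_x\ge k\Psi(x)+\sigma(x)\sqrt k\,W_x-Cb\log(1+k/b).
$$
Recall that $\Psi(\alpha)=0$ and $\Psi'\le-1$. On $\mathcal A$, we consider four ranges of $x$.

- For $0<x\le x_0$, we have $h(x)-G_x\ge H(x_0,b_0)-G_{x_0}\ge\delta_0k-o(k)>0$.

- For $x_0\le x\le x_-$, we have $h(x)-G_x\ge H(x_-,\sqrt k)-G_{x_-}\ge k^{2/3}-O(k^{7/12})>0$.

- For $x_+\le x<1$, we use
$$
h(x)-G_x\le H(x,-x)-G_x=g_x(n)+(k-2)/x-G_x.
$$
Some block has size at least two, so $\partial_xG_x\ge(1-x)^{-2}$. The right side therefore has derivative at most $\pi^2/6-(k-2)<0$. At $x_+$ it equals $k\Psi(x_+)+O(k^{7/12})<0$.

- On $[x_-,x_+]$, Lemma B.1(A) gives $h'=-k/x^2-D'<0$, so $h(x)-G_x$ is strictly decreasing.

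Thus the derivative of the profile log-likelihood has exactly one zero, and it passes from positive to negative there. The equivalence follows from (B.1). $\square$

## C Proof of Theorem 3.1

Write $T_n=\sqrt{K_n}\,\eta(\hat\alpha_n)$, where $\eta(x)$ is $\sqrt{I_\alpha}(x-\alpha)$ or $\sqrt{I_x}(x-\alpha)$. Near $\alpha$, the function $\eta$ has a smooth increasing inverse. For a small real variable $\varepsilon$, define
$$
x(\varepsilon,t)=\eta^{-1}(\varepsilon t),\qquad y(\varepsilon,t)=\frac{\varepsilon D(x)-\Psi(x)/\varepsilon}{\sigma(x)}\bigg|_{x=x(\varepsilon,t)}=t\kappa(\varepsilon t)+\varepsilon\tilde D(\varepsilon t).\tag{C.1}
$$
Here $\tilde D=(D/\sigma)\circ\eta^{-1}$ and $\kappa(u)=-u^{-1}(\Psi/\sigma)(\eta^{-1}(u))$. The function $\kappa$ is smooth and free of $(n,k)$, with $\kappa(0)=1$.

Holding $n$ and $k$ fixed inside $D$ and $\rho_l$, put $\mathcal H_r(\varepsilon,t)=\mathcal E_r(\varepsilon,x(\varepsilon,t),y(\varepsilon,t))$, and define
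$$
P_{j,n,k}(t)=\frac{\partial_\varepsilon^j\mathcal H_r(0,t)}{j!\,\varphi(t)}\qquad(1\le j\le r).\tag{C.2}
$$
By (A.8) and (C.1), this is a polynomial of degree bounded in terms of $j$, and it does not depend on $r\ge j$. Its parity follows from $\mathcal H_r(-\varepsilon,-t)=1-\mathcal H_r(\varepsilon,t)$.

In view of (A.7), the next lemma contains Theorem 3.1.

**Lemma C.1.** *For admissible $k$, the coefficients of $P_{j,n,k}$ are $O^*(L^j)$, and*
$$
\sup_t|\Pr\nolimits_k(T_n\le t)-F_{r,n,k}(t)|=O^*\big((L/\sqrt k)^{r+1}\big).
$$

*Proof.* Let $|t|\le\log k$ and $|\varepsilon|\le k^{-1/2}$. Then $x(\varepsilon,t)\in[x_-,x_+]$. By Lemma B.2, (B.5) and Lemma A.3,
$$
\Pr\nolimits_k(T_n\le t)=\mathcal H_r(k^{-1/2},t)+O^*\big((\log k/\sqrt k)^{r+1}\big).
$$
Since $|\varepsilon|L\le1$, Lemmas B.1(A) and A.1(B) give $|y-t|\le1$ and
$$
\begin{aligned}|\partial_\varepsilon^jx|+|\partial_\varepsilon^jy|&\le C(1+m)^C(1+|t|)^{j+1}L^j&&(j\ge1),\\ \big|\partial_\varepsilon^j\{\varepsilon^{i+l}\rho_l(x)\}\big|&\le C(1+|t|)^jL^je^{-cm}&&(j\ge0).\end{aligned}
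$$
For $j\ge1$, every term of $\partial_\varepsilon^j\mathcal H_r$ contains the factor $\varphi(y)$, which absorbs the powers of $t$. Hence $\partial_\varepsilon^j\mathcal H_r=O^*(L^j)$ uniformly. Taking $\varepsilon=0$ and $|t|\le1$ bounds the coefficients of $P_{j,n,k}$.

Taylor's theorem in $\varepsilon$ now gives
$$
\Pr\nolimits_k(T_n\le t)=F_{r,n,k}(t)+O^*\big((\log k/\sqrt k)^{r+1}\big)
$$
for $|t|\le\log k$. For $|t|\ge\log k$, the function $F_{r,n,k}(t)$ is within $O^*(k^{-B})$ of $\mathbf 1\{t>0\}$ for every $B$. By monotonicity of the CDF, the estimate extends to all $t$.

Finally, apply this estimate with $r+1$ in place of $r$. The last term of the expansion is $O^*((L/\sqrt k)^{r+1})$. So is the new remainder, because $L\ge c$. $\square$

We also need the leading parts of the first two polynomials. Evaluating $D$, $D'$ and $\rho_l$ at $\alpha$, define
$$
B_1=D+\frac{\rho_1}{\rho_0},\qquad B_2=D^2-2D'+2D\frac{\rho_1}{\rho_0}+\frac{\rho_2}{\rho_0}.
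$$

**Lemma C.2.** *For admissible $k$, coefficientwise,*
$$
P_{1,n,k}(t)=\frac{B_1}{\sqrt{I_\alpha}}+O(1),\qquad P_{2,n,k}(t)=-\frac{tB_2}{2I_\alpha}+O^*(L).
$$
*Moreover, $B_j=O^*(L^j)$. If $n\to\infty$ and $\log m\to v$, then*
$$
\frac{\rho_0B_1}{\log n}\to(\gamma Z+\gamma')(v),\qquad\frac{\rho_0B_2}{\log^2n}\to\big(\gamma Z^2+2(\gamma Z)'+\gamma''\big)(v).
$$

*Proof.* In (C.1), the coefficient of $\varepsilon$ in $y$ is $D/\sqrt{I_\alpha}+\kappa'(0)t^2$. Therefore
$$
P_{1,n,k}(t)=B_1/\sqrt{I_\alpha}+\kappa'(0)t^2+E_1(t;\alpha)/\varphi(t).
$$
The coefficient of $\varepsilon^2$ in $y$ is $tD'/I_\alpha$, plus a polynomial whose coefficients are tame multiples of $L$. Up to $O^*(L)$, the terms $(i,l)=(0,0),(0,1),(0,2)$ of (A.8) thus contribute to $P_{2,n,k}$, respectively,
$$
\frac{t(D'-D^2/2)}{I_\alpha},\qquad-\frac{tD\rho_1}{I_\alpha\rho_0},\qquad-\frac{t\rho_2}{2I_\alpha\rho_0}.
$$
The terms with $i\ge1$ contribute $O^*(L)$. The remaining claims follow from Lemmas A.1 and B.1. $\square$

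## D Proofs of the unconditional results

### D.1 Proof of Corollaries 3.2 and 3.5

Summing (2.2) over the block sizes gives
$$
\Pr(K_n=k)=c_\theta\frac{\Gamma(k+a)\Gamma(n)}{\Gamma(k)\Gamma(n+\theta)}\,n^{-\alpha}\rho_0=c_\theta\frac{m^{1+a}}k\,\rho_0\,(1+O(1/k)).\tag{D.1}
$$
Since $\rho_0\le Ce^{-cm}$, this and (3.1) imply
$$
\Pr(K_n\text{ is not admissible})=O(n^{-(\alpha+\theta)}).\tag{D.2}
$$

Put $\nu_j=1+a-j/2$. By (D.1), averaging a term $O^*(k^{-j/2}L^l)$ over admissible $k$ gives at most a constant times
$$
\mathcal S(j,l):=n^{-j\alpha/2}\log^ln\sum_{k=2}^n\frac{m^{\nu_j}e^{-cm}}{k\,\omega^l}.
$$
For $\nu_j\ge0$, compare the sum with an integral in $v=\log m$ over $v\ge-\alpha\log n$. For $\nu_j<0$, use $L\le C\log k$ to get $\mathcal S(j,l)\le Cn^{-(\alpha+\theta)}\sum_kk^{\nu_j-1}\log^lk$. Altogether,
$$
\mathcal S(j,l)\le C\begin{cases}n^{-j\alpha/2}\log^ln,&\nu_j>0,\text{ or }\nu_j=0\text{ and }l\ge2,\\ n^{-j\alpha/2}\log n\,\log\log n,&\nu_j=0,\ l=1,\\ n^{-j\alpha/2}\log n,&\nu_j=0,\ l=0,\\ n^{-(\alpha+\theta)},&\nu_j<0.\end{cases}\tag{D.3}
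$$
Corollary 3.2 follows from Lemma C.1, (D.2) and (D.3) with $j=l=r+1$.

For Corollary 3.5, let $F$ be the CDF of $T_n$ under $\Pr_k$, and let $e_k=\sup_t|F(t)-F_{r,n,k}(t)|$. If $U$ is an independent uniform variable on $[0,1]$, then $(1-U)F(T_n-)+UF(T_n)$ is also uniform. It lies within $e_k$ of $F_{r,n,k}(T_n)$, because $F_{r,n,k}$ is continuous. Hence the conditional coverage is within $2e_k$ of $1-p$. Average as above. $\square$

### D.2 Proof of Theorem 3.3

Let $j\in\{1,2\}$, and let $u_j(v)$ be the limit of $\rho_0B_j/\log^jn$ in Lemma C.2. Suppose that $\nu_j>0$, or that $j=2$ and $\nu_2=0$. Then
$$
\frac{n^{j\alpha/2}}{\log^jn}\sum_{k\text{ admissible}}\Pr(K_n=k)\,k^{-j/2}B_j\ \to\ c_\theta\int_{\mathbb R}e^{\nu_jv}u_j(v)\,dv.\tag{D.4}
$$
To see this, use (D.1) to write the left side as the integral of a function that is constant on each interval $[\log m,\log m+\log(1+1/k))$. This function converges pointwise by Lemma C.2. It is dominated by the integrable function $Ce^{\nu_jv}(1+\max(0,-v))^{-j}\exp(-ce^v)$.

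By Lemmas C.1 and C.2 and by (D.2), uniformly in $t$,
$$
\Pr(T_n\le t)-\Phi(t)=\frac{\varphi(t)}{\sqrt{I_\alpha}}\sum_{k\text{ admissible}}\Pr(K_n=k)\frac{B_1}{\sqrt k}+O\big(\mathcal S(1,0)+\mathcal S(2,2)+n^{-(\alpha+\theta)}\big).\tag{D.5}
$$

**Proof of (A) when $\theta>-\alpha/2$.** Here $\nu:=\nu_1=a+1/2>0$, and the remainder in (D.5) is $O(n^{-\alpha/2})$. Integration by parts shows that the limit in (D.4) is
$$
c_\theta\int e^{\nu v}\gamma(v)(Z(v)-\nu)\,dv=\frac1\alpha\,\mathbb E\Big[\frac{\Theta-\theta+\alpha/2}{\sqrt{\mathsf M}}\Big].
$$
It is finite by the bounds on $\gamma$ and $Z$.

To prove positivity, consider the probability density proportional to $e^{\nu v}\gamma(v)$. Logarithmic differentiation of (2.1) shows that its mean is $f_\alpha(\nu-1)$. Since $Z$ is strictly convex, its mean under this density exceeds $Z(f_\alpha(\nu-1))=\nu$.

**Proof of (A) when $\theta=-\alpha/2$.** The remainder in (D.5) is $O(n^{-\alpha/2}\log n)$, and so is the contribution of $m>1$. For $m\le1$, Lemmas A.1(B) and B.1(B), with $m^\delta\omega^2\le C$, give
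$$
\rho_0B_1=\frac L{\Gamma(1-\alpha)}+O(1+L/\omega).
$$
Also $\Pr(K_n=k)k^{-1/2}=c_\theta n^{-\alpha/2}k^{-1}\rho_0(1+O(1/k))$, where $c_\theta=\Gamma(1-\alpha/2)/\sqrt\pi$. Summing over $k_0\le k\le n^\alpha$, we have
$$
\sum\frac Lk=\log n\,(\log\log n+O(1)),\qquad\sum\frac{1+L/\omega}k=O(\log n),\qquad\sum\frac L{k^2}=O(1).
$$
Substitution in (D.5) completes the proof of (A).

**Proof of (B).** Lemma C.1 with $r=0$, together with (D.2) and (D.3), gives
$$
\mathbb E\sup_t|\Pr(T_n\le t\mid K_n)-\Phi(t)|\le C\big(\mathcal S(1,1)+n^{-(\alpha+\theta)}\big)\le CR_n.\tag{D.6}
$$
This bounds the first distance.

For the second, put $\mathsf M_n=K_n/n^\alpha$, and let $\mathcal F_n$ be generated by the partition of $\{1,\dots,n\}$. By Section 2.1, the likelihood ratio of $(\alpha,\theta+j\alpha)$ to $(\alpha,\theta)$ on $\mathcal F_\infty$ is $c_{\theta+j\alpha}\mathsf M^j/c_\theta$. Its conditional expectation given $\mathcal F_n$ is the corresponding ratio of the likelihoods (1.1). Thus, for $j=1,2$,
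$$
\mathbb E[\mathsf M^j\mid\mathcal F_n]=\frac{\Gamma(K_n+a+j)\,\Gamma(n+\theta)}{\Gamma(K_n+a)\,\Gamma(n+\theta+j\alpha)}=\mathsf M_n^j\,(1+O(1/K_n)),
$$
and consequently
$$
\mathbb E[(\mathsf M/\mathsf M_n-1)^2\mid\mathcal F_n]\le C/K_n.\tag{D.7}
$$
By (D.6) for the first statistic in (1.3), the CDF of $\sqrt{n^\alpha I_\alpha}(\hat\alpha_n-\alpha)$ at $t$ is $\mathbb E\,\Phi(t\sqrt{\mathsf M_n})+O(R_n)$. The CDF of $N/\sqrt{\mathsf M}$ is $\mathbb E\,\Phi(t\sqrt{\mathsf M})$. For $u>0$ we have $\sup_t|\Phi(t\sqrt u)-\Phi(t)|\le C|u-1|$. So (D.7) bounds the difference of these two expectations by
$$
C\,\mathbb E K_n^{-1/2}\le C\big(\mathcal S(1,0)+n^{-(\alpha+\theta)}\big)\le CR_n.
$$

When $\theta\ge-\alpha/2$, both lower bounds follow from (A) at $t=0$. When $\theta<-\alpha/2$, they follow from the atom (3.1), since both limit laws are continuous. $\square$

### D.3 Proof of Theorem 3.4

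Take the second statistic in (1.3), so that $\{\alpha\in\hat I_n\}=\{|T_n|\le\tau\}$. Since $F_{r,n,k}$ is continuous, Lemma C.1 also applies to $\Pr_k(T_n<t)$. The even polynomial $P_{1,n,k}$ cancels in $F_{r,n,k}(\tau)-F_{r,n,k}(-\tau)$. For $\theta<0$, the claim follows by taking $r=1$ and using (D.2) and (D.3).

For $\theta\ge0$, take $r=2$. Lemma C.2 gives
$$
\Pr(|T_n|\le\tau)=1-p-\frac{\tau\varphi(\tau)}{I_\alpha}\sum_{k\text{ admissible}}\Pr(K_n=k)\frac{B_2}k+O\big(\mathcal S(2,1)+\mathcal S(3,3)+n^{-(\alpha+\theta)}\big).
$$
By (D.3), the remainder is $o(n^{-\alpha}\log^2n)$. Since $\nu_2=a\ge0$, (D.4) applies. Its integrand satisfies
$$
e^{av}\big(\gamma Z^2+2(\gamma Z)'+\gamma''\big)=e^{av}\gamma\,(Z-a)^2+\big\{e^{av}(2\gamma Z+\gamma'-a\gamma)\big\}'.
$$
The expression in braces vanishes at $\pm\infty$, and the first term on the right is integrable. This holds for $a=0$ too, since $\gamma$ is bounded and both $Z(v)$ and $\gamma'(v)$ are $O(1/|v|)$ as $v\to-\infty$. The limit in (D.4) is therefore
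$$
c_\theta\int e^{av}\gamma(v)(Z(v)-a)^2\,dv=\frac1{\alpha^2}\,\mathbb E\Big[\frac{(\Theta-\theta+\alpha)^2}{\mathsf M}\Big].
$$
It is positive because $Z$ is not constant. $\square$

### D.4 Proof of Theorem 3.6

Fix an integer $A\ge1$. By (B.5) and (A.7), the probability that $1/A\le\mathsf M_n\le A$ and $\mathcal A$ fails is $O(n^{-2})$. We have $\mathsf M_n\to\mathsf M\in(0,\infty)$ a.s. So, by the Borel–Cantelli lemma applied for each $A$, almost surely $K_n$ is admissible and $\mathcal A$ holds for all large $n$.

Lemma B.2 then gives existence, uniqueness and $|\hat\alpha_n-\alpha|\le K_n^{-1/3}$. By Lemma B.1(A), $\hat z_n:=\hat\theta_n/\hat\alpha_n$ eventually stays in a random compact subset of $(-1,\infty)$. Hence (B.3) yields, almost surely,
$$
f_\alpha(\hat z_n)=\log\mathsf M_n-(\hat\alpha_n-\alpha)\log n+O\big(|\hat\alpha_n-\alpha|+K_n^{-1}\big).
$$
The right side tends to $\log\mathsf M$, so $\hat\theta_n\to\Theta$ a.s.

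By (D.7), $\log\mathsf M_n-\log\mathsf M=O_p(n^{-\alpha/2})$. By (1.2), $\hat\alpha_n-\alpha=O_p(n^{-\alpha/2})$. Expanding $f_\alpha^{-1}$ at $\log\mathsf M$, we get
$$
\hat z_n=\frac\Theta\alpha-\frac{(\hat\alpha_n-\alpha)\log n}{f_\alpha'(\Theta/\alpha)}+O_p(n^{-\alpha/2}).
$$
Multiplying by $\hat\alpha_n$ gives (3.2). Since $\Theta$ is $\mathcal F_\infty$-measurable, the joint limit follows from (3.2) and the stable convergence in (1.2). $\square$
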